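# $L^1$-fitting with a noise-independent parameter: Minimax error bounds and the role of dimension two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the accuracy of $L^1$-fitting with $H^1$-regularization on a square grid of pixels. The noise is independent from pixel to pixel, except that randomly placed outliers, of any density below one half, may take adversarial values. It needs neither moments nor a density, and its law may vary over the image. We show that one regularization parameter, computed only from a bound on the image gradient and the desired confidence level, gives error bounds that follow the local strength of the noise. They hold pixel by pixel for Lipschitz images, and in a weighted mean for $H^1$-regular images. If the noise strength varies slowly and stays in an explicit range, the bounds are minimax up to constants over noise classes defined by quantiles (at a fixed confidence level, in the case of the mean). In any dimension other than two, no noise-independent parameter attains the corresponding order of mean error.

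**AMS Subject Classification:** 68U10, 62G08, 62G35
**Key words:** denoising, non-smooth data fitting, outliers, obstacle problem, minimax optimality

## 1 Introduction

This article concerns the solutions $u$ of the nonsmooth convex problem

$$\min_{v:\Omega\to\mathbb R}J(v),\qquad J(v)=\sum_{y\in\Omega}|v(y)-z(y)|+\frac\beta2\sum_{y\sim y'}|v(y)-v(y')|^2. \tag{1}$$

Here $\Omega=\{1,\dots,n\}^2$, the second sum runs over the edges of the grid, $\beta>0$, and $z$ is a noisy observation of an image $f$. Apart from the treatment of the boundary, (1) is the finite element problem of Glowinski, Kärkkäinen, Valkonen and Ivannikov [10] on a uniform mesh of size $h$, with $\beta_1=\beta_2=\beta h^2$.

In [10], the problem is solved by a convergent over-relaxation method. The reasons given there and in [13] for using the model are mainly experimental. It copes with noise of mixed and varying type, and it appears to share the median's tolerance of up to 50% of erroneous values. We prove both properties in a sharp form. We also show that in two dimensions the model has them *without being tuned to the noise*.

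To describe the result, suppose that the noise quantiles of orders $(1\pm\varepsilon(y))/2$ at the pixel $y$ lie in $[-t(y),t(y)]$. Suppose also that $f$ and $t$ have slope at most $G$, and that $\varepsilon$ varies slowly and is not too small (Definition 2.2). For $s\ge1$, take

$$\beta=\sqrt s/G .$$

Then at each pixel $x$, except with probability $O(e^{-s})$,

$$|u(x)-f(x)|\le t(x)+C\,\frac{G\sqrt s}{\varepsilon(x)}. \tag{2}$$

Since $\beta$ involves neither $t$ nor $\varepsilon$, the most favorable pair can be used in (2). For outliers of local density $p(x)<1/2$, the error is of order $G/(1-2p(x))$. For Gaussian or Cauchy noise of local scale $\sigma(x)\gg G$, it is of order $\sqrt{G\sigma(x)}$. The same solution attains both orders when the two kinds of noise occupy different parts of the image. A corresponding bound on the mean error holds when only the root mean square of the gradient is bounded. Under the conditions of Corollary 5.1, no method improves on these bounds by more than a constant factor, even if it is given the quantile bounds of the noise at every pixel.

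A heuristic count shows why the dimension matters. On a cube of side $R$ in $\mathbb Z^d$, the sum of the signs of the residuals fluctuates by $R^{d/2}$, whatever the noise. The regularizing term transmits a force $\beta GR^{d-1}$ through the boundary of the cube. These two quantities balance for all $R$ at once only if $d=2$ and $\beta\approx1/G$. Theorem 6.1 proves the necessity suggested by this count.

Let us relate this to earlier work. Exact fitting of data by nonsmooth fidelity terms was studied in [17]. Convergence rates for $L^1$-fitting under impulsive noise are given in [11]. They tend to zero with the measure of the corrupted set, and they require an embedding into $L^\infty$, which fails for $H^1$ in the plane. Laplacian smoothing with quadratic fitting is minimax under Gaussian noise, with a parameter that depends on the variance [18]. Closest in method is [8], where barriers and a maximum principle give uniform error bounds for Laplacian regularization, with a smooth strongly convex loss and bounded, identically distributed noise.

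For total variation penalties, risk bounds, pointwise formulas and pixelwise bounds can be found in [16], [6, 9] and [20], respectively. Median filtering is analyzed in [1]. The procedures of [5, 7] adapt to unknown noise by estimating a variance from the data. The idea that a sign-valued score makes a penalty level independent of the noise is familiar from sparse regression [2]. We know of no earlier result in which one convex problem with one noise-independent parameter is locally minimax under spatially varying noise of this generality.

The article is organized as follows. Section 2 states the assumptions and proves a comparison inequality. Section 3 estimates the solution of a random obstacle problem, which serves as a barrier. The error bounds are proved in Section 4, and their optimality in Section 5. Other dimensions are treated in Section 6.

## 2 Noise model and a comparison inequality for problem (1)

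### 2.1 Notation and assumptions

We write $N=n^2$, $v\cdot w=\sum_\Omega vw$ and $\langle v\rangle=N^{-1}\sum_\Omega v$. On $\mathbb Z^2$, $|\cdot|$ is the maximum norm and $|\cdot|_2$ the Euclidean norm. Lipschitz constants refer to $|\cdot|$, and $B(x,r)=\{y\in\Omega: |y-x|\le r\}$. We set

$$\Delta v(y)=\sum_{y'\in\Omega,\ y'\sim y}(v(y')-v(y)),\qquad D(v,w)=-\Delta v\cdot w,\qquad D(v)=D(v,v).$$

Thus $D(v)$ is the second sum in (1), and a $G$-Lipschitz function satisfies $D(v)\le 2NG^2$. For $x\in\Omega$ we have

$$\Delta\,|\cdot-x|_2^2\le4\quad\text{on }\Omega, \tag{3}$$

because each coordinate contributes $2$ in the interior of its range and at most $1$ at its ends. Unless otherwise stated, $c$ and $C$ denote positive absolute constants. We have not tried to optimize them.

**Definition 2.1.** *The data have* level $t:\Omega\to[0,\infty)$ *and* margin $\varepsilon:\Omega\to(0,1]$ *if $e^-\le z-f\le e^+$, where each of the families $\{e^+(y)\}$ and $\{e^-(y)\}$ consists of independent random variables with values in $[-\infty,\infty]$, and*

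$$\mathbb P\big(e^+(y)>t(y)\big)\le\frac{1-\varepsilon(y)}2,\qquad \mathbb P\big(e^-(y)<-t(y)\big)\le\frac{1-\varepsilon(y)}2,\qquad\forall y\in\Omega. \tag{4}$$

For independent noise one takes $e^\pm=z-f$. Outliers are modelled by setting $e^\pm=\pm\infty$ at independently selected pixels. Their values may then be chosen with full knowledge of the image and of all the other data.

We fix once and for all an exponent $\gamma\in(0,1)$. We put $A=768\,C_0$, where $C_0\ge1$ is the absolute constant of Lemma 3.1 below.

**Definition 2.2.** *Let $s\ge1$. The* window *associated with $\varepsilon$ is $\ell=A\sqrt s/\varepsilon$. The margin is* admissible *if*

$$\ell(x)\le n\quad\text{and}\quad \ell(y)\le\ell(x)\Big(1+\frac{|x-y|}{\ell(x)}\Big)^{\gamma},\qquad\forall x,y\in\Omega. \tag{5}$$

The window of an admissible margin is $1$-Lipschitz. Every constant margin $\varepsilon\ge A\sqrt s/n$ is admissible.

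**Remark 2.1.** Abrupt changes of the noise are covered by enlarging the window, since this preserves (4). Let $\ell_0\le n$ be any window, and put $H(a,r)=a^{1-\gamma}(a+r)^\gamma$. Define $\ell(x)$ as the least $a$ such that $\ell_0(y)\le H(a,|x-y|)$ for all $y$. Then $\ell_0\le\ell\le\max\ell_0$. The identity $H(a,r)^{1/\gamma}=a^{1/\gamma}+a^{1/\gamma-1}r$ gives $H(a,r+r')\le H(H(a,r),r')$, so $\ell$ satisfies (5). Moreover, $\ell(x)=\ell_0(x)$ if every pixel $y$ with $\ell_0(y)>\ell_0(x)$ is at distance at least $\ell_0(y)^{1/\gamma}$ from $x$.

### 2.2 Two deterministic lemmas

The first lemma is the classical solvability of a discrete obstacle problem.

**Lemma 2.1.** *If $b:\Omega\to\mathbb R$ satisfies $\langle b\rangle<0$, there exists $W$ such that*

$$W\ge0,\qquad -\Delta W\ge b\ \text{ on }\Omega,\qquad -\Delta W=b\ \text{ on }\{W>0\}. \tag{6}$$

*Proof.* With $W_0=W-\langle W\rangle$, we have

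$$\tfrac12D(W)-b\cdot W=\tfrac12D(W_0)-b\cdot W_0-N\langle b\rangle\langle W\rangle .$$

This functional is therefore coercive on the cone $\{W\ge0\}$. The optimality conditions of a minimizer are (6). □

The second lemma shows that an upper bound for $u$ requires only one bit of information per pixel.

**Lemma 2.2.** *Let $q:\Omega\to\mathbb R$ and $\chi:\Omega\to\{-1,1\}$ be such that $z\le q$ wherever $\chi=-1$. Suppose that $\Psi\ge q$ and $\beta\Delta\Psi+\chi\le-a$, where $a$ is a positive function. Then*

$$a\cdot(v-\Psi)_+\le J(v)-\min J,\qquad\forall v:\Omega\to\mathbb R. \tag{7}$$

*In particular, every solution of* (1) *satisfies $u\le\Psi$.*

*Proof.* Let $w=(v-\Psi)_+$, so that $v-w=\min(v,\Psi)$ and $\Psi+w=\max(v,\Psi)$. At every pixel,

$$|v-z|-|v-w-z|\ge-\chi w .$$

If $\chi=1$, this is the triangle inequality. If $\chi=-1$ and $w>0$, it follows from $v>\Psi\ge z$.

The inequality $D(\min(v,\Psi))+D(\max(v,\Psi))\le D(v)+D(\Psi)$ holds edge by edge. Hence

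$$D(v)-D(v-w)\ge D(\Psi+w)-D(\Psi)\ge-2\,\Delta\Psi\cdot w .$$

Together these give $J(v)-J(v-w)\ge-(\chi+\beta\Delta\Psi)\cdot w\ge a\cdot w$. □

## 3 A point-wise bound for a random obstacle problem

### 3.1 Generalities

In this section the $\xi(y)$, $y\in\Omega$, are independent centered random variables, each with values in an interval of length $2$. We estimate the solutions of (6) for $b=\xi-\varepsilon/2$.

Such a solution is the odometer of a *divisible sandpile* [15]. For identically distributed masses, the order $1/\varepsilon$ obtained below agrees with the critical scaling found in [3, 14], and we claim no novelty for that order. We need a local bound with a variable margin and exponential tails, and we prove it directly.

We use Hoeffding's inequality in the following form: for deterministic $\alpha$ and $\tau>0$,

$$\mathbb P\big(|\alpha\cdot\xi|>\sqrt{2\tau\,\alpha\cdot\alpha}\,\big)\le2e^{-\tau}. \tag{8}$$

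For a rectangle $B\subset\Omega$, let $\Delta_B$ be the Laplacian formed with the edges inside $B$, and let $\bar\xi_B$ be the mean of $\xi$ over $B$. We denote by $\varphi_B$ the zero-mean solution of

$$-\Delta_B\varphi_B=\xi-\bar\xi_B\quad\text{on }B,$$

and we write $\operatorname{osc}\varphi_B=\max\varphi_B-\min\varphi_B$.

### 3.2 Estimates on a single scale

**Lemma 3.1.** *There is an absolute constant $C_0\ge1$ with the following property. If $B=B(x,2r)$ with $1\le r\le2n$, and if $\tau\ge1$, then with probability at least $1-e^{-\tau}$,*

$$|\bar\xi_B|\le C_0\sqrt\tau/r\quad\text{and}\quad\operatorname{osc}\varphi_B\le C_0\,r\sqrt\tau . \tag{9}$$

*Proof.* The side lengths $m_1,m_2$ of $B$ lie in $[r/2,5r]$. By (8), the first inequality fails with probability at most $2e^{-\tau-2}\le e^{-\tau}/2$, provided $C_0$ is large enough.

Translate $B$ to $\{1,\dots,m_1\}\times\{1,\dots,m_2\}$. The orthonormal eigenfunctions and the eigenvalues of $-\Delta_B$ are

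$$\psi_k(y)=c_k\prod_{i=1}^2\cos\frac{\pi k_i(y_i-1/2)}{m_i},\qquad\mu_k=\sum_{i=1}^24\sin^2\frac{\pi k_i}{2m_i},\qquad0\le k_i<m_i .$$

We have $c_k\le C/r$ and $\mu_k\ge c|k|^2/r^2$. Moreover,

$$|\psi_k(y)-\psi_k(y')|^2\le Cr^{-2}\min\big(1,|k||y-y'|/r\big)^2\le Cr^{-3}|k||y-y'| .$$

It follows that $\varphi_B(y)-\varphi_B(y')=\alpha\cdot\xi$, where

$$\alpha\cdot\alpha=\sum_{k\ne0}\frac{|\psi_k(y)-\psi_k(y')|^2}{\mu_k^2}\le Cr|y-y'|\sum_{k\in\mathbb Z^2\setminus\{0\}}|k|^{-3}\le Cr|y-y'| . \tag{10}$$

We now use a standard chaining argument. Let $2^I$ be the least power of two not smaller than $m_1$ and $m_2$. For $0\le j\le I$, let $T_j$ be the set of those $y\in B$ for which $y_1-1$ and $y_2-1$ are multiples of $2^{I-j}$. Then $T_0$ is a single point, $T_I=B$, and $T_j$ has at most $4^j$ points. Rounding down assigns to each point of $T_j$ a parent in $T_{j-1}$, at distance at most $10r2^{-j}$.

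By (8) and (10), the increment of $\varphi_B$ between such a point and its parent is at most $Cr2^{-j/2}\sqrt{\tau+3j}$ in modulus, except with probability $2e^{-\tau-3j}$. The total exceptional probability is at most

$$2e^{-\tau}\sum_{j\ge1}(4e^{-3})^j\le e^{-\tau}/2.$$

Summing the increments over $j$ gives the second inequality in (9). □

The next lemma uses a paraboloid barrier, as in the classical estimates of the support of solutions to variational inequalities [4].

**Lemma 3.2.** *Let $B=B(x,2r)$ with $r\ge2$, and let $a>0$ be a constant with $\bar\xi_B<a/2$. Suppose that $W:\Omega\to\mathbb R$ satisfies $-\Delta W\le\xi-a$ on $B\cap\{W>0\}$. If either $B=\Omega$ or $W\le ar^2/32$ on $B$, then*

$$W\le\operatorname{osc}\varphi_B\quad\text{on }B(x,r).$$

*Proof.* Fix $x'\in B(x,r)$ and define on $B$

$$P(y)=\varphi_B(y)-\min\varphi_B+\frac a8|y-x'|_2^2\ \ge0 .$$

Suppose that $W-P$ has a positive maximum over $B$, attained at $y$. Then $W(y)>0$.

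If $y$ has a neighbor in $\Omega\setminus B$, then $|y-x'|>r-1\ge r/2$. This gives $P(y)\ge ar^2/32\ge W(y)$, a contradiction.

Otherwise $\Delta_B$ and $\Delta$ coincide at $y$, and (3) gives

$$-\Delta_BP(y)\ge\xi(y)-\bar\xi_B-a/2>\xi(y)-a\ge-\Delta_BW(y).$$

This is impossible at a maximum of $W-P$. Hence $W(x')\le P(x')\le\operatorname{osc}\varphi_B$. □

### 3.3 Descent through the scales

**Theorem 3.1.** *Let $s\ge1$ and let $\varepsilon$ be admissible. There exist an event $E$ and random variables $Y(x)\ge1$, $x\in\Omega$, with*

$$\mathbb P(E)\ge1-e^{-s},\qquad\mathbb E\,Y(x)\le1+C_\gamma e^{-s}, \tag{11}$$

*such that the following holds on $E$. The function $b=\xi-\varepsilon/2$ has negative mean, and every solution of* (6) *satisfies*

$$W(x)\le C_0\sqrt s\,\ell(x)\,Y(x),\qquad\forall x\in\Omega. \tag{12}$$

*The constant $C_\gamma$ depends only on $\gamma$.*

*Proof.* Let $E$ be the event (9) for $B=\Omega$, $r=n$ and $\tau=s$. Since $\varepsilon\ge A\sqrt s/n$, we have $\langle b\rangle<0$ on $E$.

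Fix $x$ and put

$$r_k=2^k\ell(x),\qquad s_k=4^{(1-\gamma)k}s,\qquad B_k=B(x,2r_k).$$

Let $K$ be the first index $k\ge0$ with $r_k\ge n$. Then $2\le r_k<2n$ for $k\le K$, and $B_K=\Omega$. For $k\le K$, let $E_k$ be the event

$$|\bar\xi_{B_k}|\le2C_0\sqrt{s_k}/r_k,\qquad\operatorname{osc}\varphi_{B_k}\le C_0r_k\sqrt{s_k}.$$

Then $E\subset E_K$, and $\mathbb P(E_k^c)\le e^{-s_k}$ by Lemma 3.1.

By (5), $\ell\le3\cdot2^{\gamma k}\ell(x)$ on $B_k$. Since $A=768C_0$, this gives

$$\varepsilon/2\ge a_k:=128\,C_0\sqrt{s_k}/r_k\quad\text{on }B_k .$$

Thus $-\Delta W\le\xi-a_k$ on $B_k\cap\{W>0\}$. Also, $\bar\xi_{B_k}<a_k/2$ on $E_k$.

We claim that if $E_k,\dots,E_K$ all occur, then

$$W\le C_0r_k\sqrt{s_k}\quad\text{on }B(x,r_k). \tag{13}$$

For $k=K$, this is Lemma 3.2 with $B=\Omega$. If (13) holds with index $k+1$, then on $B_k=B(x,r_{k+1})$,

$$W\le C_0r_{k+1}\sqrt{s_{k+1}}\le4C_0r_k\sqrt{s_k}=a_kr_k^2/32 .$$

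Lemma 3.2 then gives (13) with index $k$, and the claim follows by downward induction.

Now define

$$Y(x)=1+\sum_{0\le k<K}4^{k+1}\mathbf 1_{E_k^c}.$$

On $E$, let $k$ be the least index such that $E_k,\dots,E_K$ all occur. Either $k=0$ or $E_{k-1}$ fails, so $4^k\le Y(x)$. Since $r_k\sqrt{s_k}\le4^k\sqrt s\,\ell(x)$, (13) implies (12). Finally, $s_k-s\ge4^{(1-\gamma)k}-1$, and therefore

$$\mathbb E\,Y(x)-1\le e^{-s}\sum_{k\ge0}4^{k+1}\exp\big(1-4^{(1-\gamma)k}\big)=:C_\gamma e^{-s}.\qquad\square$$

## 4 Error estimates for the solutions of problem (1)

We can now prove the main result. We put $C_1=2+2C_\gamma$.

**Theorem 4.1.** *Let $G>0$, $s\ge1$ and $\beta=\sqrt s/G$. Suppose that the data have level $t$ and an admissible margin $\varepsilon$, with window $\ell=A\sqrt s/\varepsilon$.*

*(i) Suppose that $f$ and $t$ are $G$-Lipschitz, and let $x\in\Omega$. With probability at least $1-C_1e^{-s}$, every solution of* (1) *satisfies*

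$$|u(x)-f(x)|\le t(x)+CG\,\ell(x). \tag{14}$$

*(ii) Suppose only that $D(f)\le2NG^2$ and $D(t)\le2NG^2$. With probability at least $1-C_1e^{-s}$, every $v$ with $J(v)\le\min J+N\sqrt s\,G$ satisfies*

$$\Big\langle\frac{(|v-f|-t)_+}{\ell}\Big\rangle\le CG. \tag{15}$$

*Proof.* The problem and the hypotheses are invariant under a change of sign. It therefore suffices to prove the one-sided upper estimates, each with exceptional probability at most $(1+C_\gamma)e^{-s}$. We proceed in three steps.

1) *The barrier.* Put $q=f+t$. Let $\chi(y)=1$ if $e^+(y)>t(y)$, and $\chi(y)=-1$ otherwise. Then $z\le q$ wherever $\chi=-1$, and $\mathbb E\chi\le-\varepsilon$ by (4).

Apply Theorem 3.1 to $\xi=\chi-\mathbb E\chi$. On $E$, Lemma 2.1 provides a solution $W$ of (6) with $b=\xi-\varepsilon/2$. Let $g$ be any function such that

$$g\ge q,\qquad\Delta g\le\kappa:=\frac{\varepsilon}{4\beta}=\frac{AG}{4\ell}. \tag{16}$$

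Then $\Psi=g+W/\beta$ satisfies $\Psi\ge q$ and

$$\beta\Delta\Psi+\chi\le\frac\varepsilon4+\Big(\frac\varepsilon2-\xi\Big)+\chi=\frac{3\varepsilon}4+\mathbb E\chi\le-\frac\varepsilon4 .$$

By (12), $W/\beta\le C_0G\ell Y$. Lemma 2.2 thus shows that, on $E$,

$$\frac\varepsilon4\cdot\big(v-g-C_0G\ell Y\big)_+\le J(v)-\min J,\qquad\forall v. \tag{17}$$

2) *Proof of (i).* Let $R(y)=(\ell(x)^2+|y-x|_2^2)^{1/2}$ and $g=q(x)+2GR$. Since $q$ is $2G$-Lipschitz, $g\ge q$. The concavity of the square root and (3) give

$$\Delta R\le\frac{\Delta(R^2)}{2R}\le\frac2R .$$

Moreover, $\ell(y)\le\ell(x)+|y-x|\le\sqrt2R(y)$. Hence $\Delta g\le4\sqrt2\,G/\ell\le\kappa$, and (16) holds. Taking $v=u$ in (17), we obtain

$$u(x)\le f(x)+t(x)+(2+C_0Y(x))\,G\ell(x).$$

By (11) and Markov's inequality applied to $Y(x)-1$, we have $\mathbb P(Y(x)>2)\le C_\gamma e^{-s}$. This proves (i).

3) *Proof of (ii).* Let $V$ solve (6) with $b=\Delta q-\kappa$, which has negative mean. Then $g=q+V$ satisfies (16). Multiplying the equation in (6) by $V$ gives

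$$\kappa\cdot V=-D(q,V)-D(V)\le\tfrac14D(q)\le2NG^2 ,$$

that is, $\langle V/\ell\rangle\le8G/A$. For $v$ as in the statement, (17) gives

$$\big\langle(v-g-C_0G\ell Y)_+/\ell\big\rangle\le4G/A .$$

Consequently,

$$\big\langle(v-f-t)_+/\ell\big\rangle\le12G/A+C_0G\langle Y\rangle .$$

Finally, $\mathbb P(\langle Y\rangle>2)\le C_\gamma e^{-s}$, again by (11). □

**Remark 4.1.** For $s=2\log N$, a union bound shows that (14) holds at all pixels simultaneously, with probability at least $1-C_1/N$. For fixed $s$, neither estimate contains a logarithm.

**Remark 4.2.** Theorem 4.1 remains true if the competitors in (1) must take prescribed values on some set of pixels, provided that these values are within $t$ of $f$. Indeed, the function $w$ in the proof of Lemma 2.2 then vanishes on that set. This covers the Dirichlet problem to which the over-relaxation method of [10] is applied. For an image with Lipschitz constant $\Lambda$ on the unit square, we have $G=\Lambda h$, and the parameter becomes $\beta_1=\beta_2=h\sqrt s/\Lambda$. By part (ii), the tolerance to which the energy must be minimized is also independent of the noise.

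**Remark 4.3.** The coefficient of $t(x)$ in (14) is exactly one. Consider Gaussian noise of standard deviation $\sigma$, together with adversarial outliers of density $p<1/2$. For $\varepsilon<1-2p$, condition (4) holds with

$$t=\sigma\,\Phi^{-1}\Big(\frac{1+\varepsilon}{2(1-p)}\Big),$$

where $\Phi$ is the normal distribution function. Take $G=\Lambda/n$, $\varepsilon=n^{-1/2}$ and $s=2\log N$. As $n\to\infty$, the uniform error bound tends to $\sigma\Phi^{-1}(1/(2-2p))$. This is the maximal bias of the median, which is minimax for the estimation of a single location parameter [12].

## 5 Optimality of the error estimates

### 5.1 Lower bounds for arbitrary methods

An *estimator* is any measurable map $z\mapsto\hat f$. It may depend on $G$, $s$ and $\varepsilon$. The following proof uses the methods of Le Cam and Assouad; see [19, Chapter 2].

**Theorem 5.1.** *Let $G>0$, $s\ge1$, and let $\varepsilon\le1/4$ be admissible. Consider the models $z=f+e$ in which $f$ is $G$-Lipschitz and the $e(y)$ are independent, with*

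$$|e(y)|\le G\ell(y),\qquad\mathbb P(e(y)\ne0)\le\tfrac12-\varepsilon(y). \tag{18}$$

*For every estimator and every $x\in\Omega$, with suprema taken over these models,*

$$\sup\ \mathbb P\big(|\hat f(x)-f(x)|\ge cG\ell(x)\big)\ge\tfrac14e^{-s/2}, \tag{19}$$

$$\sup\ \mathbb P\big(\langle|\hat f-f|/\ell\rangle\ge cG/\sqrt s\,\big)\ge\tfrac1{14}. \tag{20}$$

*Proof.* 1) *One bump.* For $1\le\tau\le s$, put

$$\rho(x)=\frac{\sqrt\tau}{32\,\varepsilon(x)},\qquad g_x(y)=G\,(\rho(x)-|y-x|)_+,\qquad S_x=\{g_x>0\}.$$

Since $\rho(x)\le\ell(x)/2$ and $\ell$ is $1$-Lipschitz, we have $\ell(x)/2\le\ell\le2\ell(x)$ on $S_x$. In particular, $g_x\le G\ell$.

For $\theta\in\{0,1\}$, take $f=\theta g_x$. Independently for each $y\in S_x$, let $z(y)=\theta g_x(y)$ with probability $\frac12+\varepsilon(y)$, and $z(y)=(1-\theta)g_x(y)$ otherwise. Put $z=0$ outside $S_x$. Both models satisfy (18). Denote their laws by $P_0$ and $P_1$.

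We have $\sum_{S_x}4\varepsilon^2\le\tau/4$. Indeed, if $\rho(x)\le1$, then $S_x=\{x\}$ and $4\varepsilon(x)^2\le1/4$. Otherwise $S_x$ has at most $9\rho(x)^2$ points, and $\varepsilon\le2\varepsilon(x)$ on it.

The Cauchy–Schwarz inequality now gives

$$\sum\min(P_0,P_1)\ge\frac12\Big(\sum\sqrt{P_0P_1}\Big)^2=\frac12\prod_{y\in S_x}\big(1-4\varepsilon(y)^2\big)\ge\frac12e^{-\tau/2}.$$

Hence, if $\theta$ is uniformly distributed, any guess of $\theta$ is wrong with probability at least $e^{-\tau/2}/4$. An estimate of $f(x)$ with error less than $G\rho(x)/2$ determines $\theta$. Taking $\tau=s$ proves (19).

2) *Many bumps.* Take $\tau=1$. Choose a maximal family of pixels $x_j$ whose sets $S_j=S_{x_j}$ are pairwise disjoint, and write $\rho_j=\rho(x_j)$ and $g_j=g_{x_j}$.

Every $S_x$ meets some $S_j$, and $\rho$ is $\frac1{32}$-Lipschitz. Therefore the sets $B(x_j,3\rho_j)$ cover $\Omega$. It follows that the disjoint sets $B(x_j,\rho_j/2)$ together contain at least $cN$ pixels. On these sets $g_j/\ell\ge cG/\sqrt s$. With $d_j=\langle g_j/\ell\rangle$, we thus have

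$$d_*:=\sum_jd_j\ge cG/\sqrt s .$$

Let the $\theta_j$ be independent and uniform on $\{0,1\}$. The image $f=\sum_j\theta_jg_j=\max_j\theta_jg_j$ is $G$-Lipschitz. Generate the data independently on each $S_j$, as in step 1.

Let $\hat\theta_j\in\{0,1\}$ minimize $\sum_{S_j}|\hat f-\hat\theta_jg_j|/\ell$. By the triangle inequality,

$$\langle|\hat f-f|/\ell\rangle\ge X:=\tfrac12\sum_jd_j\mathbf 1_{\{\hat\theta_j\ne\theta_j\}} .$$

The data outside $S_j$ are independent of the pair formed by $\theta_j$ and the data on $S_j$. Step 1 therefore gives $\mathbb P(\hat\theta_j\neq\theta_j)\ge e^{-1/2}/4>1/7$, so that $\mathbb EX\ge d_*/14$. Since $X\le d_*/2$, we conclude that $\mathbb P(X\ge d_*/28)\ge1/14$. The same inequality then holds for at least one value of $(\theta_j)$, which proves (20). □

### 5.2 Simultaneous minimax optimality

For each $y$, let $Q_y:(0,1]\to[0,\infty]$ be any nondecreasing function. Let $\mathcal N(Q)$ be the class of noises that satisfy (4) with $(Q_y(\eta),\eta)$ in place of $(t(y),\varepsilon(y))$, for all $\eta\in(0,1]$. We call a margin $\varepsilon\le1/4$ *balanced* for $Q$ if

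$$Q_y(\varepsilon(y))\le G\ell(y)\le Q_y(2\varepsilon(y)),\qquad\forall y\in\Omega. \tag{21}$$

This condition requires no regularity of $Q_y$. It only locates the crossing of $Q_y$ with the decreasing function $AG\sqrt s/\eta$. Indeed, let $\eta_y=\sup\{\eta:Q_y(\eta)\le AG\sqrt s/\eta\}$. Then $\varepsilon(y)=2\eta_y/3$ is balanced whenever $0<\eta_y\le3/8$ for all $y$.

**Corollary 5.1.** *Let $s$ be so large that $\delta:=C_1e^{-s}<\min(e^{-s/2}/4,\,1/14)$, and let $u$ solve* (1) *with $\beta=\sqrt s/G$. The following holds for every $Q$ that has an admissible balanced margin.*

*(i) Over $G$-Lipschitz images and noises in $\mathcal N(Q)$, the error of $u$ at any given pixel $x$ is at most $CG\ell(x)$ with probability at least $1-\delta$. No estimator guarantees a bound smaller than $cG\ell(x)$ with this probability.*

*(ii) Over images with $D(f)\le2NG^2$ and noises in $\mathcal N(Q)$, we have $\langle|u-f|/\ell\rangle\le CG$ with probability at least $1-\delta$. No estimator guarantees a bound smaller than $cG/\sqrt s$ with this probability.*

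*Proof.* By the first inequality in (21), the data have margin $\varepsilon$ and level $t=G\ell$. This level is $G$-Lipschitz, so Theorem 4.1 gives the upper bounds.

Every noise satisfying (18) belongs to $\mathcal N(Q)$. For $\eta\le2\varepsilon(y)$, we have $\mathbb P(e(y)\ne0)\le(1-\eta)/2$. For $\eta>2\varepsilon(y)$, the second inequality in (21) gives $|e(y)|\le Q_y(\eta)$. The lower bounds therefore follow from Theorem 5.1. □

The competing estimators may be designed for the given $Q$, whereas $u$ is the same for all $Q$.

**Remark 5.1 (Outliers up to 50%).** Consider outliers of density $p(y)<1/2$ and no other noise. Then $Q_y(\eta)=0$ for $\eta\le1-2p(y)$, and $Q_y(\eta)=\infty$ beyond. If the margin $\varepsilon=1-2p$ is admissible, the error bound at $x$ is

$$\frac{CG\sqrt s}{1-2p(x)} .$$

This margin is balanced when $p\ge3/8$. The rate at which the bound deteriorates as $p\to1/2$ is therefore optimal.

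**Remark 5.2 (Varying scale).** For Gaussian or Cauchy noise of scale $\sigma(y)$, we may take $Q_y(\eta)=\sigma(y)\Phi^{-1}(\frac{1+\eta}2)$ or $Q_y(\eta)=\sigma(y)\tan\frac{\pi\eta}2$, respectively. In both cases $\sigma\eta\le Q_y(\eta)\le2\sigma\eta$ for $\eta\le1/2$. The margin defined by $2\sigma\varepsilon=G\ell$ is thus balanced as soon as $\sigma\ge8AG\sqrt s$. If it is admissible, the error bound at $x$ is

$$C\big(G\sigma(x)\sqrt s\big)^{1/2}.$$

For $G=\Lambda/n$, this is the classical order $N^{-1/4}$, with the *local* noise scale in the constant.

**Remark 5.3 (Mixed noise).** Fix $s$ and $\Lambda$, and take $G=\Lambda/n$ and $\gamma=3/4$. Suppose that the left half of a $G$-Lipschitz image carries 40% of adversarial outliers, and the right half carries standard Cauchy noise. Apply Theorem 4.1 with the enlarged window of Remark 2.1 and with $t=G\ell$. At a pixel of the right half, the error bound is $O(n^{-1/2})$. At a pixel of the left half, it is $O(n^{-1})$ outside a strip of width $O(n^{2/3})$ along the dividing line. The method is told neither the noise laws nor the position of that line.

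## 6 Problem (1) in other dimensions

We now pose (1) on $\Omega=\{1,\dots,n\}^d$, with $N=n^d$. For level zero and a constant margin $\varepsilon$, the counterpart of the optimal order $G/\varepsilon$ is $G\varepsilon^{-2/d}$. This is the height of a $G$-Lipschitz bump that covers about $\varepsilon^{-2}$ pixels, as in the proof of Theorem 5.1. Requiring this order of accuracy determines the order of $\beta$.

**Theorem 6.1.** *Let $d\ge1$ and $M\ge1$. There are positive constants $c'$, $C'$ and $\varepsilon_0$, depending only on $d$ and $M$, with the following property. For $G>0$ and $0<\varepsilon\le\varepsilon_0$, there exist $G$-Lipschitz images $f=f_n$ and an independent, identically distributed noise of level $0$ and margin $\varepsilon$ such that, with probability tending to one as $n\to\infty$, the implication*

$$\langle|u-f|\rangle\le MG\varepsilon^{-2/d}\quad\Longrightarrow\quad c'\varepsilon^{1-2/d}\le\beta G\le C'\varepsilon^{1-2/d} \tag{22}$$

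*holds for all $\beta>0$ and all solutions $u$ of* (1).

*Proof.* Put $R=\varepsilon^{-2/d}$. For large $n$, choose an integer $k$ such that $L=n/(\pi k)$ lies in $[4MR,5MR]$. Set

$$\psi(y)=\cos\frac{y_1-1/2}{L},\qquad f=GL\psi,\qquad z=f+H\chi,\qquad H=\frac{2MGR}{\varepsilon}.$$

Here the $\chi(y)$ are independent, equal to $0$ with probability $\varepsilon$ and to each of $\pm1$ with probability $(1-\varepsilon)/2$. The events used below involve only $\chi$, and their probabilities tend to one by Chebyshev's inequality.

Suppose that $\langle|u-f|\rangle\le MGR$. The optimality system of (1) (cf. [10, Remark 3.3]) is

$$\beta\Delta u=\lambda,\qquad|\lambda|\le1,\qquad\lambda(u-z)=|u-z| .$$

If $\chi(y)\ne0$ and $|u(y)-f(y)|<H$, then $\lambda(y)=-\chi(y)$. On the event that $\chi$ vanishes at no more than $2\varepsilon N$ pixels, we therefore have

$$\langle|\lambda+\chi|\rangle\le2\varepsilon+\frac2H\langle|u-f|\rangle\le3\varepsilon . \tag{23}$$

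1) *Upper bound for $\beta$.* We have $-\Delta\psi=\mu\psi$, with $\mu=4\sin^2(1/(2L))\ge1/(2L^2)$, and $\langle\psi^2\rangle=1/2$. Hence

$$\langle u\psi\rangle\ge GL/2-MGR\ge GL/4.$$

On the event $|\langle\chi\psi\rangle|\le\varepsilon$, relation (23) gives

$$\frac{\beta G}{8L}\le\beta\mu\langle u\psi\rangle=-\langle\lambda\psi\rangle\le4\varepsilon .$$

Thus $\beta G\le160M\varepsilon R$.

2) *Lower bound for $\beta$.* Define $\theta$ by $(2\theta)^{-d/2}=24$. Take $\varepsilon_0\le1/2$ so small that $m=\lfloor\theta R\rfloor\ge1$; then $m\ge\theta R/2$. On $\mathbb Z^d$, consider the kernel

$$K(y)=\prod_{i=1}^d\frac{(m-|y_i|)_+}{m^2}.$$

It satisfies $\sum K=1$, $\sum K^2\ge(2m)^{-d}$ and $\sum|\Delta K|\le4d/m^2$.

Let $\Omega'$ be the set of pixels at distance more than $m+1$ from $\mathbb Z^d\setminus\Omega$. For $x\in\Omega'$, the variable $S=(K*\chi)(x)$ satisfies $\mathbb ES^2\ge\frac12\sum K^2$ and $\mathbb ES^4\le3(\sum K^2)^2$. By Hölder's inequality,

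$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{(2m)^{-d/2}}5\ge\frac{24}5\,\varepsilon .$$

The field $K*\chi$ is bounded, and its range of dependence does not depend on $n$. So $N^{-1}\sum_{\Omega'}|K*\chi|\ge4\varepsilon$ with probability tending to one.

On $\Omega'$ we have $K*\chi=K*(\chi+\lambda)-\beta(\Delta K)*u$. Using (23) and $\langle|u|\rangle\le6MGR$, we obtain

$$4\varepsilon\le3\varepsilon+24\,dM\beta GR/m^2 .$$

Hence $\beta G\ge\theta^2\varepsilon R/(96\,dM)$. Since $\varepsilon R=\varepsilon^{1-2/d}$, the proof is complete. □

**Remark 6.1.** If $d\ne2$, the intervals in (22) are disjoint for two sufficiently different margins. No choice of $\beta$ that ignores the noise can then attain the order $G\varepsilon^{-2/d}$ for all margins, whatever the constant $M$. If $d=2$, the interval does not depend on $\varepsilon$. In that case, at a fixed confidence level, a parameter of order $1/G$ is sufficient by Theorem 4.1 and necessary by Theorem 6.1. In particular, the dependence on the gradient bound cannot be removed from an a priori choice of $\beta$. We have not addressed the estimation of $G$ from the data.

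## References

[1] E. Arias-Castro and D. L. Donoho, *Does median filtering truly preserve edges better than linear filtering?*, Ann. Statist., 37 (2009), pp. 1172–1206.

[2] A. Belloni and V. Chernozhukov, *$\ell_1$-penalized quantile regression in high-dimensional sparse models*, Ann. Statist., 39 (2011), pp. 82–130.

[3] A. Bou-Rabee and C. Panagiotis, *Quantitative explosion and percolation of the divisible sandpile*, arXiv:2609.02829, 2026.

[4] H. Brezis, *Solutions with compact support of variational inequalities*, Russian Math. Surveys, 29 (1974), pp. 103–108.

[5] L. D. Brown, T. T. Cai, and H. H. Zhou, *Robust nonparametric estimation via wavelet median regression*, Ann. Statist., 36 (2008), pp. 2055–2084.

[6] S. Chatterjee and D. Ghoshal, *Pointwise minmax representations for total variation denoising on graphs*, arXiv:2611.25287, 2026.

[7] M. Chichignoud and J. Lederer, *A robust, adaptive M-estimator for pointwise estimation in heteroscedastic regression*, Bernoulli, 20 (2014), pp. 1560–1599.

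[8] N. García Trillos and R. Murray, *A maximum principle argument for the uniform convergence of graph Laplacian regressors*, SIAM J. Math. Data Sci., 2 (2020), pp. 705–739.

[9] D. Ghoshal and S. Chatterjee, *An exact pointwise characterization for total variation denoising in quantile regression*, arXiv:2605.01237, 2026.

[10] R. Glowinski, T. Kärkkäinen, T. Valkonen, and A. Ivannikov, *Nonsmooth SOR for $L^1$-fitting: Convergence study and discussion of related issues*, J. Sci. Comput., 37 (2008), pp. 103–138.

[11] T. Hohage and F. Werner, *Convergence rates for inverse problems with impulsive noise*, SIAM J. Numer. Anal., 52 (2014), pp. 1203–1221.

[12] P. J. Huber, *Robust Statistics*, John Wiley & Sons, New York, 1981.

[13] T. Kärkkäinen, K. Kunisch, and K. Majava, *Denoising of smooth images using $L^1$-fitting*, Computing, 74 (2005), pp. 353–376.

[14] L. Levine, M. Murugan, Y. Peres, and B. E. Ugurcan, *The divisible sandpile at critical density*, Ann. Henri Poincaré, 17 (2016), pp. 1677–1711.

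[15] L. Levine and Y. Peres, *Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile*, Potential Anal., 30 (2009), pp. 1–27.

[16] O. H. Madrid Padilla and S. Chatterjee, *Risk bounds for quantile trend filtering*, Biometrika, 109 (2022), pp. 751–768.

[17] M. Nikolova, *Minimizers of cost-functions involving nonsmooth data-fidelity terms. Application to the processing of outliers*, SIAM J. Numer. Anal., 40 (2002), pp. 965–994.

[18] V. Sadhanala, Y.-X. Wang, and R. J. Tibshirani, *Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers*, in Advances in Neural Information Processing Systems 29, 2016.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[20] T. Zhang, *Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising*, arXiv:2611.40270, 2026.
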